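# Sharp misclassification rates for the locally stationary wavelet classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classifier of Fryzlewicz and Ombao assigns a time series of length $T$ to the group whose evolutionary wavelet spectrum is nearest to its bias-corrected wavelet periodogram. They bounded its error probability by a power of $T$. We determine how far this bound can be improved for two fixed, distinct Gaussian models whose spectra lie between positive multiples of the white noise spectrum. With known spectra, the error is $\exp\{-\Theta(T)\}$ for every Daubechies wavelet. For any compactly supported orthonormal wavelet whose normalized inner product matrix has a bounded inverse, it is at most $\exp(-c\sqrt T)$. We construct wavelets showing that the power $1/2$ cannot be raised, even for moving averages. Now let the spectra be estimated from $N$ series per group, with a Daubechies wavelet and bandwidth $h=o(T)$, and let the features be selected from the same data. Once $Nh$ exceeds a constant, the error is $\exp\{-\Theta(\min(T,\sqrt{NhT}))\}$. We identify the constant in the exponent when $N\to\infty$ and $Nh=o(T)$. Clipping the estimated spectra restores exponential decay.

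**Keywords:** Discrimination, error exponent, evolutionary wavelet spectrum, Gaussian chaos, Toeplitz operator.

## 1 Introduction

Seismic, acoustic and EEG recordings are often classified by the way their variance is spread over time and scale. Fryzlewicz and Ombao (2009), henceforth FO, proposed a procedure of this kind in the locally stationary wavelet (LSW) model of Nason, von Sachs and Kroisandt (2000). Their Theorem 3.1 bounds the error probability by, at best, $O(T^{-1}\log^3T)$. It treats the group spectra and the feature set as given, although the implemented procedure learns both.

Our contribution is to find the true rates, with matching lower bounds. Two mechanisms can prevent exponential decay. The first is the bias correction, which passes coarse-scale fluctuations to the fine scales. We prove that this is harmless for all Daubechies wavelets. For other compactly supported wavelets it can slow the decay to about $\exp(-T^\gamma)$, with $\gamma$ arbitrarily close to any point of $[1/2,1]$. The second is estimation of the spectra, and it affects every Daubechies wavelet. With a fixed training size and bandwidth, and spectra between multiples of the white noise spectrum, the error is at least $\exp(-C\sqrt T)$.

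Classification in Fourier-type locally stationary models was studied by Sakiyama and Taniguchi (2004) and Huang, Ombao and Stoffer (2004). Krzemieniewska, Eckley and Fearnhead (2014) modified the FO distance to allow for the variability of the features. Qian, Ding and Li (2025) proved consistency of a trained classifier based on autoregressive approximation. Outside time series, Hall and Pham (2010) analyzed centroid classifiers in high dimensions, and Huang and Meyn (2012) obtained error exponents that depend on the training size for sparse multinomial data. We know of no earlier lower bound for the FO rule, and of no sharp rate for its trained version.

Section 2 describes the model. Section 3 gives the classifier and the main results, which are discussed in Section 4. The proofs are in the Appendix.

## 2 The LSW model

### 2.1 Definition

We number the scales $j=1,2,\ldots$ from the finest, and take $T=2^J$. A *wavelet* is a real, compactly supported, orthonormal multiresolution wavelet. The squared gain $H$ of its low-pass filter is normalized so that $H(0)=1$ and $H(\omega)+H(\omega+\pi)=1$. Its discrete wavelets $\psi_j=(\psi_{j,t})_t$ have unit norm, have length $O(2^j)$, and satisfy

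$$q_j(\omega):=2^{-j}|\hat\psi_j(\omega)|^2=\{1-H(2^{j-1}\omega)\}\prod_{l=0}^{j-2}H(2^l\omega).\tag{2.1}$$

The function $q_j$ has mean $2^{-j}$ over a period, and $\sum_jq_j=1$ almost everywhere.

A series from group $g\in\{1,2\}$ is

$$X_t=\sum_{j\ge1}\sum_{k\in\mathbb Z}\{S^g_j(k/T)\}^{1/2}\,\psi_{j,t-k}\,\xi_{j,k},\qquad 0\le t<T,$$

where the $\xi_{j,k}$ are independent $N(0,1)$ variables. Its covariance matrix is $\Sigma_g$. The spectra $S_j^g(z)$ do not depend on $T$.

**Assumption 2.1.** *We have $S^g_j(z)\le C_12^{-j}$ for all $j$ and all real $z$. Each $S_j^g$ is piecewise continuous on $[0,1]$. At some scale, the two spectra differ throughout a subinterval of $[0,1]$.*

**Assumption 2.2.** *We have $S^g_j(z)\ge c_12^{-j}$ for all $j$ and $z$, where $c_1>0$.*

Assumption 2.1 is in force throughout, and covers the piecewise constant spectra of FO. Assumption 2.2 is invoked only where stated. Since the spectrum $2^{-j}$ gives standard white noise, the two assumptions imply $\Sigma_g\preceq C_1I$ and $\Sigma_g\succeq c_1I$, respectively.

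### 2.2 Empirical wavelet spectrum

The inner product matrix of the autocorrelation wavelets is

$$A_{ij}=\frac{2^{i+j}}{2\pi}\int_{-\pi}^{\pi}q_iq_j.$$

**Definition 2.1.** *A wavelet is* invertible *if the matrix $(2^{-(i+j)/2}A_{ij})$ has a bounded inverse on $\ell^2$. It is* stable *if, in addition, $\sum_j|A^{-1}_{ij}|\le\kappa2^{-i}$ for some $\kappa$ and all $i$.*

Invertibility defines the symmetric matrix $A^{-1}$ and gives the bound $|A^{-1}_{ij}|\le C2^{-(i+j)/2}$ used by FO. It also gives $A^{-1}AS=S$ whenever $S_j=O(2^{-j})$. In particular, since $\sum_jA_{ij}2^{-j}=1$,

$$\sum_iA^{-1}_{ij}=2^{-j}.\tag{2.2}$$

For bounded invertibility of $A$, see Nason, von Sachs and Kroisandt (2000) and Cardinali and Nason (2017). Exponential rates use the stronger property.

**Proposition 2.1.** *Every Daubechies wavelet, including the Haar wavelet, is stable.*

We use periodic boundary conditions. Let $\tilde\psi_{ik}\in\mathbb R^T$ be the periodization of $\psi_{i,\cdot-k}$. For $i\le J$ these are unit vectors, and (2.1) gives

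$$\sum_{i\le J}\sum_{k\in\mathbb Z_T}2^{-i}\tilde\psi_{ik}\tilde\psi_{ik}'\preceq I.\tag{2.3}$$

The wavelet periodogram and the empirical wavelet spectrum of $x\in\mathbb R^T$ are

$$I_{ik}(x)=(\tilde\psi_{ik}'x)^2,\qquad L_{jk}(x)=\sum_{i\le J}A^{-1}_{ij}I_{ik}(x).$$

We regard $L(x)$ and $S^g=(S_j^g(k/T))$ as arrays on $\{1,\ldots,J\}\times\mathbb Z_T$, with the usual inner product and norms $\|\cdot\|_q$. The Euclidean norm of a vector is $|\cdot|$. Put $d_T=\|S^1-S^2\|_2^2$, so that $d_T\asymp T$.

## 3 Classification method

Given templates $U^1,U^2$ and a set $\mathcal M$ of indices, the FO rule computes

$$D_g=\sum_{(j,k)\in\mathcal M}\{L_{jk}(X)-U^g_{jk}\}^2$$

and chooses group 1 exactly when $D_1<D_2$. Its *risk* $R_T$ is the average of the two error probabilities, taken over both the test series and any training data.

### 3.1 Three versions of the procedure

**The oracle rule.** Here $U^g=S^g$, and $\mathcal M$ is any deterministic set with

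$$\liminf_{T\to\infty}T^{-1}\sum_{\mathcal M}(S^1_{jk}-S^2_{jk})^2>0.$$

This is the setting of Theorem 3.1 of FO.

**The trained rule.** We observe $N=N_T$ series $X^{g,n}$ from each group, independent of each other and of $X$. The templates are

$$\hat S^g=N^{-1}\sum_{n=1}^Nw*L(X^{g,n}).$$

Here $*$ is circular convolution in $k$, and $w$ is a probability vector on $\mathbb Z_T$ with

$$\max_kw_k\le C_2/h,\qquad\sum_k|k|w_k\le C_2h,\qquad 1\le h=h_T=o(T).$$

This includes the Gaussian kernel, the running mean and no smoothing. The set $\mathcal M$ consists of the indices with the largest values of $|U^1-U^2|$. The proportion retained is at least a fixed $p>0$. It may otherwise depend on the training data in any way, for instance through cross-validation.

**The clipped rule.** This is the trained rule with $U^g=\min\{B,\max(0,\hat S^g)\}$, for a fixed $B\ge C_1$.

### 3.2 Main results

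All bounds hold for sufficiently large $T$. Constants may depend on the wavelet, the spectra, $C_2$, $p$, $B$ and the lower limit above, but not on $T$, $N$ or $h$.

Under Assumption 2.2, both group densities are at least $(2\pi C_1)^{-T/2}e^{-|x|^2/(2c_1)}$. Integrating this function shows that every classifier satisfies

$$R_T\ge\tfrac12(c_1/C_1)^{T/2}.\tag{3.1}$$

**Theorem 3.1.** *Consider the oracle rule.*

*(a) If the wavelet is invertible, then $R_T\le e^{-c\sqrt T}$. If it is stable, then $R_T\le e^{-cT}$.*

*(b) Let $1/2<\gamma_1<\gamma_2<1$. There are an invertible wavelet, with as many vanishing moments as desired, and a scale $l$ with the following property. For $S^1_j=2^{-j}+\mathbb I(j=l)$, $S^2_j=2^{-j}$ and any $\mathcal M$ containing all of scale $l$,*

$$\exp(-T^{\gamma_2})\le R_T\le\exp(-T^{\gamma_1}).$$

The processes in (b) are a finite moving average and white noise, so they meet the hypotheses of FO. Thus $1/2$ is the best power of $T$ valid for all invertible wavelets.

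For the trained rule, define

$$\mu_T=\max_{g,g'}\ \max_{|x|,|y|\le1}(-1)^{g+g'+1}\big\langle L(\Sigma_g^{1/2}x),\,w*L(\Sigma_{g'}^{1/2}y)\big\rangle.$$

**Theorem 3.2.** *Let the wavelet be stable, and put $r=\min(T,\sqrt{NhT})$. There is a constant $K$ for which the following hold.*

*(a) If $Nh\ge K$, the trained rule has $R_T\le e^{-cr}$. Under Assumption 2.2 it has $R_T\ge e^{-Cr}$, whether or not $Nh\ge K$.*

*(b) Under Assumption 2.2, $\mu_T\asymp1/h$. If also $N\to\infty$ and $Nh=o(T)$, the trained rule has*

$$-\log R_T\sim\sqrt{\frac{Nd_T}{2\mu_T}}.$$

*(c) If $Nh\ge K$, the clipped rule has $R_T\le e^{-cT}$.*

The square root comes from coinciding bursts. Suppose that a burst of energy $a$ in the test series coincides with one of energy $b$ in a training series. This moves $D_1-D_2$ by about $ab/(Nh)$ and has probability about $e^{-C(a+b)}$. The cheapest way to move the statistic by order $T$ is therefore $a\asymp b\asymp\sqrt{NhT}$.

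## 4 Discussion

For Daubechies wavelets, under Assumptions 2.1 and 2.2, the oracle rule attains the optimal order (3.1). The trained rule attains it if and only if $Nh$ is at least of order $T$. The clipped rule needs only $Nh\ge K$. We close with the limits of these results.

1. Apart from (3.1), the lower bounds concern the FO rule and are not minimax bounds. They are asymptotic and do not predict performance on short series.

2. FO report that their simulations were insensitive to the choice of wavelet. Proposition 2.1 supports this, at the level of rates, within the Daubechies family. Theorem 3.1(b) shows that compact support and vanishing moments alone do not suffice. We do not control the smoothness of the wavelets constructed there.

3. As in the proof of FO, we correct with entries of the infinite matrix $A^{-1}$ and do not rescale the series to unit sample variance. Finite-section inverses, rescaling and the best value of $K$ are not treated.

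## Appendix. Proofs

### A.1 The inner product matrix

We compare $A$ with a Toeplitz matrix, as Nason, von Sachs and Kroisandt (2000) did for the Haar wavelet. Put $P_{ij}=2^{-j}A_{ij}$. The rows of $P$ sum to one, and

$$0\le P_{ij}=2^{i-j}P_{ji}\le2^{i-j}.\tag{A.1}$$

Hence $P$ is a self-adjoint contraction on $\mathcal H=\{s:\sum2^{-j}|s_j|^2<\infty\}$. The wavelet is invertible exactly when $P$ is invertible on $\mathcal H$, and then $A^{-1}_{ij}=2^{-i}P^{-1}_{ij}$. For $1\le\rho<\sqrt2$, let $\mathcal C_\rho\subset\mathcal H$ be the space of sequences with $\rho^{-j}s_j\to0$, normed by $\sup_j\rho^{-j}|s_j|$.

Define

$$\Phi(\xi)=\prod_{l\ge1}H(\xi/2^l),\qquad G(\xi)=\{1-H(\xi)\}\Phi(\xi)=\Phi(\xi)-\Phi(2\xi),$$

$$b_k=\frac2\pi\int_0^\infty G(\xi)G(2^k\xi)\,d\xi,\qquad m(z)=\sum_{k\in\mathbb Z}b_kz^k.$$

Orthonormality gives $\sum_n\Phi(\xi+2\pi n)=1$, so $\int_0^\infty G=\pi/2$. Also $\sum_kG(2^k\xi)=1$ almost everywhere. Therefore

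$$b_k\ge0,\qquad\sum_kb_k=1,\qquad b_{-k}=2^kb_k.\tag{A.2}$$

Thus $m$ is continuous on $1\le|z|\le2$ and analytic in the interior, and $m(z)=m(2/z)$.

**Lemma A.1.** *Suppose that $m>0$ on $|z|=\sqrt2$. Then the wavelet is invertible. Suppose further that $1\le\rho<\sqrt2$ and that $m$ has no zero on $|z|=\rho$.*

*(i) If $m$ has winding number zero on that circle, then $\sum_j|P^{-1}_{ij}|\rho^j\le C\rho^i$ for all $i$.*

*(ii) Otherwise there is $y\ne0$ with $\sum_i|y_i|\rho^i<\infty$ and $\sum_iy_iP_{ij}=0$ for all $j$.*

*Proof.* We have $G(2^{j-1}\omega)=q_j(\omega)\Phi(\omega)$, so $q_j$ is the $2\pi$-periodization of $G(2^{j-1}\cdot)$. Dropping the cross terms in $\int q_iq_j$ gives

$$\tilde P_{ij}:=P_{ij}-b_{j-i}\ge0.$$

By (A.2), the row sums $\epsilon_i$ of $\tilde P$ tend to zero. For $1\le\rho\le\sqrt2$ and every $n\ge0$, (A.1) gives

$$\sum_j\tilde P_{ij}\rho^{j-i}\le\rho^n\epsilon_i+\sum_{k>n}(\rho/2)^k.$$

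The left side therefore tends to zero as $i\to\infty$. So $\tilde P$ is compact on $\mathcal C_\rho$. The case $\rho=\sqrt2$ and Schur's test show that it is also compact on $\mathcal H$.

We use Krein's theorem [Krein (1958); Böttcher and Silbermann (2006)]: a Toeplitz operator with summable coefficients and non-vanishing symbol is Fredholm on $c_0$ and on $\ell^2$, with index equal, up to sign, to the winding number of the symbol. After diagonal rescaling, $(b_{j-i})$ has symbol $m(\rho z)$ on $\mathcal C_\rho$ and $m(\sqrt2z)$ on $\mathcal H$. Hence $P$ is Fredholm on both spaces. Its index is zero on $\mathcal H$ and in case (i), and non-zero in case (ii).

Next, $P$ is injective on $\mathcal H$. If $Ps=0$, then $\int|\sum s_jq_j|^2=0$. With $F=\sum s_{j+1}q_j$, this says that

$$s_1\{1-H(\omega)\}+H(\omega)F(2\omega)=0\quad\text{a.e.}$$

Adding the same equation at $\omega+\pi$ gives $F=-s_1$. Then $s_1(1-2H)=0$, so $s_1=0$ and $F=0$. Induction gives $s=0$.

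An injective Fredholm operator is invertible if its index is zero. Otherwise a non-zero functional annihilates its range. This proves all the assertions. $\square$

### A.2 Proof of Proposition 2.1

It suffices to show that $\operatorname{Re}m>0$ on $|z|=1$. The same then holds on $|z|=2$ by symmetry, and on the annulus by the minimum principle. Since $m$ is real on $|z|=\sqrt2$, Lemma A.1(i) applies with $\rho=1$. Let $n$ be the number of vanishing moments.

**The case $n\ge3$.** We show that $b_0>1/2$, which suffices by (A.2). The filter satisfies $H_n(\omega)\propto\int_\omega^\pi\sin^{2n-1}t\,dt$ [Daubechies (1992), Chapter 6]. It is log-concave on $(-\pi,\pi)$, and on $[0,\pi/2]$ it increases with $n$. Hence $G(\xi)=H_n(\pi-\xi)\Phi(\xi)$ is log-concave on $(0,2\pi)$, and on $[\pi/2,\pi]$ it increases with $n$.

With $y=\sin^2(\omega/2)$,

$$1-H_3=y^3(10-15y+6y^2),\qquad1-H_4=y^4(35-84y+70y^2-20y^3).$$

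These formulae give the following lower bounds for $G(k\pi/8)$.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $n=3$ | 0.17 | 0.48 | 0.76 | 0.80 | 0.66 | 0.48 | 0.30 |
| $n\ge4$ | 0 | 0.49 | 0.82 | 0.85 | 0.70 | 0.49 | 0 |

Log-concavity gives $\int_a^bG^2\ge(b-a)G(a)G(b)$. So $4b_0$ is at least the sum of the products of adjacent entries, which exceeds $2.03$ in each row.

**The case $n\le2$.** Let $\varphi$ be the autocorrelation of the scaling function. Put

$$\alpha_k=\int\varphi(x)\varphi(2^kx)\,dx,\qquad\Gamma_k=\int\varphi(x)\varphi(x-k)\,dx.$$

Parseval's identity gives $b_k=3\alpha_k-2\alpha_{k+1}-\alpha_{k-1}$, $\alpha_{-1}=2\alpha_1$ and $\alpha_k\le2^{-k}$. Since $\varphi$ is refinable and interpolating, $\alpha_k=2^{-k}\sum_l\varphi(l/2^k)\Gamma_l$ for $k\ge0$.

For $n=1$, $\varphi$ is the hat function. We obtain $b_0=1/3$ and $b_k=4^{-k}/2$ for $k\ge1$. Summing the two geometric series gives $\operatorname{Re}m\ge\frac13-\frac1{10}-\frac16>0$ on $|z|=1$.

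For $n=2$, the mask of $\varphi$ is $a=(-1,0,9,16,9,0,-1)/16$. The even sequence $\Gamma$ is supported on $|k|\le5$, sums to one, and satisfies $2\Gamma_k=\sum_l(a*a)_l\Gamma_{2k-l}$. The unique solution is

$$(\Gamma_0,\ldots,\Gamma_5)=(5401344,\ 924144,\ -271392,\ 18849,\ -512,\ -1)/6743520.$$

The values of $\varphi$ at $\frac14,\frac12,\frac34,\frac54,\frac32$ are $\frac{27}{32},\frac9{16},\frac{33}{128},-\frac9{128},-\frac1{16}$. To six places, $\alpha_0=0.800968$, $\alpha_1=0.477395$ and $\alpha_2=0.247098$. Hence $b_0>0.493$, $b_1>0.137$ and, using $\alpha_3\le1/8$, $b_2>0.013$. By (A.2),

$$\operatorname{Re}m(e^{i\theta})\ge2b_0-1+3b_1(1+\cos\theta)+5b_2(1+\cos2\theta)\ge-0.014+0.065\cdot\tfrac78>0.\qquad\square$$

### A.3 Fixed templates

Let the wavelet be invertible.

**Lemma A.2.** *We have $\|w*E_gL(X)-S^g\|_q^q=o(T)$ for $q=1,2$. This includes the case of no smoothing.*

*Proof.* Always $0\le E_gI_{ik}\le C_1$. When $\tilde\psi_{ik}$ does not wrap around the boundary,

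$$E_gI_{ik}=\sum_{j,l}S^g_j(l/T)\Big(\sum_t\psi_{j,t-l}\psi_{i,t-k}\Big)^2.$$

At scale $j$, the weights sum to $A_{ij}$ and vanish unless $|l-k|\le C(2^i+2^j)$. That scale contributes at most $C_1P_{ij}$, which is summable in $j$.

Let $k/T\to z\in(0,1)$, where every $S_j^g$ is continuous at $z$. This excludes only countably many $z$. Then $E_gI_{ik}\to\sum_jA_{ij}S^g_j(z)$. Since $h=o(T)$, the limit is unchanged by smoothing. Hence $(w*E_gL)_{jk}-S^g_{jk}\to0$ for each $j$. This difference is uniformly $O(2^{-j/2})$, so dominated convergence applies. $\square$

For an array $u$, we have $\langle u,L(x)\rangle=x'Q_ux$, where

$$Q_u=\sum_{i\le J}\sum_kc_{ik}\tilde\psi_{ik}\tilde\psi_{ik}',\qquad c_{ik}=\sum_{j\le J}A^{-1}_{ij}u_{jk}.$$

By (2.3), which also gives $\sum_l(\tilde\psi_{ik}'\tilde\psi_{il})^2\le2^i$, the operator and Frobenius norms satisfy

$$\|Q_u\|\le\max_{i,k}2^i|c_{ik}|,\qquad\|Q_u\|_F\le\sum_{i\le J}2^{i/2}\Big(\sum_kc_{ik}^2\Big)^{1/2}.\tag{A.3}$$

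For a stable wavelet, it follows that

$$\|Q_u\|\le\kappa\|u\|_\infty,\qquad\|Q_u\|_F\le C\|u\|_2,\qquad\|L(x)\|_1\le\kappa|x|^2,\tag{A.4}$$

where the third bound is dual to the first. Define the sublinear functional

$$\lambda(u)=\max_g\max_{|x|\le1}(-1)^g\langle u,L(\Sigma_g^{1/2}x)\rangle.$$

Then $0\le\lambda(u)\le C_1\|Q_u\|$. Under Assumption 2.2, also $\lambda(u)\ge c_1\|Q_u\|$.

Given the templates and $\mathcal M$, from now on put

$$u=(U^1-U^2)\mathbb I_{\mathcal M},\qquad f=C_1\|Q_u\|_F,\qquad t_g=\tfrac12\|u\|_2^2-(-1)^g\langle u,E_gL(X)-U^g\rangle.$$

**Lemma A.3.** *Let $R$ be the risk with these templates and this $\mathcal M$ held fixed, and let $Z\sim N(0,1)$.*

*(i) If $2f\sqrt s+2\lambda(u)s<\min_gt_g$, then $R\le e^{-s}$.*

*(ii) If $\lambda(u)>0$, then $R\ge\frac14P\{\lambda(u)Z^2>\max_gt_g+4f\}$.*

*Proof.* Under group $g$,

$$\tfrac12(D_g-D_{3-g})=\sum_n\lambda_n(Z_n^2-1)-t_g.$$

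Here the $Z_n$ are independent standard normal variables, and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $(-1)^g\Sigma_g^{1/2}Q_u\Sigma_g^{1/2}$. We have $\lambda_1\le\lambda(u)$ and $\sum\lambda_n^2\le f^2$.

For $0<2\theta\lambda(u)<1$, and for all $\theta>0$ if $\lambda(u)=0$, the cumulant generating function of the sum is at most $\theta^2f^2/\{1-2\theta\lambda(u)\}$. Chernoff's bound gives (i), as in Laurent and Massart (2000).

For (ii), choose $g$ with $\lambda_1=\lambda(u)$. By Chebyshev's inequality, the terms with $n\ge2$ sum to at least $-2f$ with probability at least $1/2$. They are independent of $Z_1$, and $\lambda_1\le f$. $\square$

### A.4 Proof of Theorem 3.1

For the oracle rule, Lemma A.2 gives $t_g=\frac12\|u\|_2^2+o(T)\asymp T$. Also $|c_{ik}|\le C2^{-i/2}$, so (A.3) gives $\lambda(u)\le C\sqrt T$ and $f\le CJ\sqrt T$. Lemma A.3(i) therefore applies with $s=c\sqrt T$. For a stable wavelet, (A.4) gives $\lambda(u)\le C$ and $f\le C\sqrt T$, and we may take $s=cT$. This proves (a).

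For (b), choose $\rho_0\in(2^{1-\gamma_2},2^{1-\gamma_1})$, and then $\sigma\in(0,1)$ with $\rho_0^\sigma>2^{1-\gamma_2}$. By continuity, there are $1<\rho_-<\rho_0<\rho_+$ and $\alpha>1$ such that

$$\rho_+<2^{1-\gamma_1},\qquad(2/\rho_-)^\sigma<2/\rho_+,\qquad\rho_-^\sigma/\alpha>2^{1-\gamma_2}.\tag{A.5}$$

We shall place a zero of $m$ near $-\rho_0$.

**Step 1: a step-function filter.** Let $\tau=(2+\rho_0)/(2+2\rho_0)\in(1/2,1)$. For small $\delta$, let $H$ equal $1$ on $[0,\delta)$, $\tau$ on $[\delta,2\delta)$ and $1/2$ on $[2\delta,\pi/2]$. Extend it by evenness and by $H(\omega+\pi)=1-H(\omega)$. Define $\Phi$, $G$, $b_k$ and $m$ as before.

We claim that, for $\xi\in[\delta,2\delta)$ and $n\ge1$,

$$\Phi(2^n\xi)=\prod_{l=0}^{n-1}H(2^l\xi)\le2^{1-n}.\tag{A.6}$$

A factor exceeds $1/2$ only if its argument is within $2\delta$ of $2\pi\mathbb Z$. At the first $l\ge1$ for which this happens, $2^{l-1}\xi$ must be within $\delta$ of an odd multiple of $\pi$. The preceding factor then vanishes, which proves the claim.

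The relations (A.2) still hold, by the following argument of Mallat (1989). The functions $\mathbb I(|\xi|\le2^n\pi)\prod_{l=1}^nH(\xi/2^l)$ have integral $2\pi$ and converge to $\Phi$. They are dominated by $\Phi/\inf_{[-\pi,\pi]}\Phi$, which is integrable by Fatou's lemma. So $\int\Phi=2\pi$. Moreover, $\sum_kG(2^k\xi)=1$ by (A.6).

Splitting $(0,\infty)$ into the intervals $2^n[\delta,2\delta)$ gives

$$m(z)=\frac2\pi\int_\delta^{2\delta}F(z,\xi)F(2/z,\xi)\,d\xi,\qquad F(z,\xi)=\sum_{n\ge0}z^nG(2^n\xi).$$

Here $G(\xi)=1-\tau$, and $G(2^n\xi)=\tau2^{-n}$ whenever $n\ge1$ and $2^{n+1}\delta\le\pi/2$. By (A.6), as $\delta\to0$,

$$F(z,\xi)\to F_0(z):=1-\tau+\frac{\tau z}{2-z}=(2\tau-1)\frac{z+\rho_0}{2-z},$$

uniformly in $\xi$ and locally uniformly in $|z|<2$.

The function $F_0(z)F_0(2/z)$ is positive on $|z|=\sqrt2$. In $1<|z|\le\sqrt2$ it has a single simple zero, at $-\rho_0$. By Rouché's theorem, we may fix $\delta$ so small that $m$ has the following property.

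$(\ast)$ *It is positive on $|z|=\sqrt2$. It has no zero on $|z|=\rho_+$ or $|z|=\rho_-$, and its winding numbers there are $0$ and $-1$.*

**Step 2: compact support.** We use Bernstein polynomials, as in the filter design of Caglar and Akansu (1993). Write $H(\omega)=\chi(y)$, where $y=\sin^2(\omega/2)$. Then $\chi(y)+\chi(1-y)=1$, and $\chi=1$ on some interval $[0,y_0)$.

For large $n$, let $\chi_n$ equal $1$ within distance $n^{-1/4}$ of the points $\sin^2(\pi/2^{l+1})$, $l\ge2$. Let it equal $0$ on the reflection of this set in $1/2$, and $\chi$ elsewhere. Put

$$H^{(n)}(\omega)=E\chi_n(B_n/n),\qquad B_n\sim\mathrm{Binomial}(n,y).$$

This is an even trigonometric polynomial with values in $[0,1]$. It is positive on $(-\pi,\pi)$, and it satisfies $H^{(n)}(0)=1$ and $H^{(n)}(\omega)+H^{(n)}(\omega+\pi)=1$. Every such polynomial is the squared gain of a wavelet [Daubechies (1992), Chapter 6]. Furthermore,

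$$1-H^{(n)}(\omega)\le P(B_n\ge ny_0)\le y/y_0.\tag{A.7}$$

The first inequality shows that the wavelet has at least $ny_0$ vanishing moments.

By Chebyshev's inequality, $H^{(n)}\to H$ outside a countable set, while $H^{(n)}(\pi/2^l)\to1$ for each $l\ge2$. The bound (A.7) controls the tails of the infinite products uniformly in $n$. Hence $G^{(n)}\to G$ almost everywhere, and

$$\theta_n:=\prod_{l\ge2}H^{(n)}(\pi/2^l)\to1.$$

Fatou's lemma gives $\liminf_nb_k^{(n)}\ge b_k$. Both sequences sum to one, so $\sum_k|b_k^{(n)}-b_k|\to0$. By (A.2), $m^{(n)}\to m$ uniformly on $1\le|z|\le2$.

Fix $n$ so large that $m^{(n)}$ satisfies $(\ast)$, that $\theta_n\ge2/(1+\alpha)$, and that there are enough vanishing moments. From now on all notation refers to this wavelet, which is invertible by Lemma A.1.

**Step 3: a growing column of $P^{-1}$.** Take $y$ from Lemma A.1(ii) with $\rho=\rho_-$, and choose $l$ with $y_l\ne0$. Put $v_i=P^{-1}_{il}$ and $v_s^*=\max_{i\le s}|v_i|$. Lemma A.1(i) gives $|v_i|\le C\rho_+^i$.

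Let $J_0=\lfloor\sigma J\rfloor\ge l$. Since $(Pv)_i=\mathbb I(i=l)$,

$$y_l=\sum_jv_j\sum_{i\le J_0}y_iP_{ij}.$$

For $j\le J$, replace the inner sum by $-\sum_{i>J_0}y_iP_{ij}$ and use the fact that the rows of $P$ sum to one. For $j>J$, use (A.1). This gives

$$|y_l|\le C\rho_-^{-J_0}v_J^*+C(2/\rho_-)^{J_0}(\rho_+/2)^J.$$

The last term tends to zero by (A.5). Therefore $v_J^*\ge c\rho_-^{\sigma J}$ for all large $J$.

**Step 4: the risk.** For the stated spectra, $u_{jk}=\mathbb I(j=l)$ and $c_{ik}=2^{-i}v_i$. So $Q_u$ is circulant, with eigenvalues $\sum_{i\le J}v_iq_i(\omega)$ for $\omega\in2\pi\mathbb Z/T$.

Take $\omega=2\pi/2^s$, where $2\le s\le J$. By (2.1), $q_i(\omega)=0$ for $i>s$, $\sum_{i\le s}q_i(\omega)=1$, and $q_s(\omega)\ge\theta_n/2\ge1/(1+\alpha)$. Hence

$$v_s^*\le\alpha v_{s-1}^*+(1+\alpha)\|Q_u\|.$$

Iterating gives $v_J^*\le C\alpha^J(1+\|Q_u\|)$. Combining this with Step 3, (A.3) and (A.5), we find $\epsilon>0$ such that

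$$T^{1-\gamma_2+\epsilon}\le\lambda(u)\le T^{1-\gamma_1-\epsilon}.$$

Recall that $t_g\asymp T$ and $f\le CJ\sqrt T$. Lemma A.3(i) applies with $s=T^{\gamma_1}$. Lemma A.3(ii) gives $R_T\ge\frac14P(Z^2>CT^{\gamma_2-\epsilon})\ge\exp(-T^{\gamma_2})$. $\square$

### A.5 Proof of Theorem 3.2

Write $X^{g,n}=\Sigma_g^{1/2}\zeta_{g,n}$, where $\zeta\in\mathbb R^{2NT}$ is standard normal. Put $\hat\Delta(\zeta)=\hat S^1-\hat S^2$. We use three standard facts [Ledoux (1996)].

- A $1$-Lipschitz function of $\zeta$ exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.
- If $P(\mathcal B)\ge1/2$, then $P\{\mathrm{dist}(\zeta,\mathcal B)>s\}\le e^{-s^2/2}$.
- If $\mathcal B=-\mathcal B$, then $P(\mathcal B+\zeta')\ge e^{-|\zeta'|^2/2}P(\mathcal B)$.

Part (ii) of the next lemma follows Borell's method for Gaussian chaos, described in the same reference.

**Lemma A.4.** *(i) For $\eta\ge C(Nh)^{-1/8}$,*

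$$P\{\|\hat S^g-E\hat S^g\|_2>C(\eta+\eta^2)\sqrt T\}\le e^{-c\eta^2N\sqrt{hT}},$$

$$P\{\|\hat S^g-E\hat S^g\|_1>C(\eta+\eta^2)T\}\le e^{-c\eta^2NT}.$$

*(ii) For each $\epsilon>0$ there is $C_\epsilon$ such that, with $\ell=C_\epsilon\{1+J/(Nh)\}$ and for all $s>0$,*

$$P\{\lambda(\hat\Delta)>(\mu_T+\epsilon/h)s^2/N+\ell\}\le e^{-s^2/2},$$

$$P\{\lambda(\hat\Delta)\ge(\mu_T-\epsilon/h)s^2/N-\ell\}\ge\tfrac12e^{-s^2/2}.$$

*(iii) We have $\mu_T\le C/h$. Under Assumption 2.2, $\mu_T\ge c/h$.*

*Proof.* Fix a group. Let $\hat I=N^{-1}\sum_nw*I(X^{g,n})$ and $Y_k=\sum_{i\le J}2^{-i}\hat I_{ik}$. The $\hat I_{ik}$ and $Y_k$ are non-negative quadratic forms in $\zeta$, with means at most $C_1$. By (2.3),

$$\max_kY_k(\zeta)\le\frac{C|\zeta|^2}{Nh},\qquad\sum_kY_k(\zeta)\le\frac{C|\zeta|^2}N.\tag{A.8}$$

(i) Define $V_k\ge0$ by $V_k^2=\sum_i2^{-i}\{\hat I_{ik}^{1/2}-(E\hat I_{ik})^{1/2}\}^2$. Stability and the Cauchy inequality give

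$$\sum_j|\hat S^g_{jk}-E\hat S^g_{jk}|\le\kappa\sum_i2^{-i}|\hat I_{ik}-E\hat I_{ik}|\le C(V_k+V_k^2).$$

Each $\hat I_{ik}^{1/2}$ is a seminorm, so $|V_k(\zeta)-V_k(\zeta')|\le Y_k(\zeta-\zeta')^{1/2}$. By (A.8), $\|V\|_4$ and $\|V\|_2$ have Lipschitz constants at most $CN^{-1/2}h^{-1/4}$ and $CN^{-1/2}$.

The variance of a non-negative Gaussian quadratic form is at most twice the product of its mean and its largest eigenvalue. Thus $\operatorname{Var}\hat I_{ik}\le C\min\{1,2^i/(Nh)\}$. By Jensen's inequality and $(\sqrt a-\sqrt b)^2\le|a-b|$,

$$EV_k^4\le\sum_i2^{-i}\operatorname{Var}\hat I_{ik}\le C(Nh)^{-1/2}.$$

Gaussian concentration now bounds the probabilities of $\|V\|_4>\eta T^{1/4}$ and $\|V\|_2>\eta T^{1/2}$ by the two stated quantities. This gives (i).

(ii) Let $\mathcal B$ be the symmetric set on which $\max_kY_k\le C\{1+J/(Nh)\}$ for both groups. By (A.8), concentration of $Y_k^{1/2}$ and a union bound, $P(\mathcal B)\ge1/2$ when $C$ is large. For any $\epsilon'>0$,

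$$|\hat I_{ik}(\zeta+\zeta')-\hat I_{ik}(\zeta')|\le\epsilon'\hat I_{ik}(\zeta')+(1+1/\epsilon')\hat I_{ik}(\zeta).$$

Take $\epsilon'$ small. By stability, (A.4) and (A.8), for $\zeta\in\mathcal B$ and all $\zeta'$,

$$|\lambda(\hat\Delta(\zeta+\zeta'))-\lambda(\hat\Delta(\zeta'))|\le\epsilon|\zeta'|^2/(Nh)+\ell.$$

Sublinearity gives $\max_{|\zeta'|\le s}\lambda(\hat\Delta(\zeta'))=\mu_Ts^2/N$, the maximum being attained with a single non-zero training series. The second and third Gaussian facts now give (ii).

(iii) The upper bound follows from (A.4) and $\|w*L\|_\infty\le C_2\|L\|_1/h$. For the lower bound, let $e_t$ denote the coordinate vectors. Then

$$\langle L(e_t),w*L(e_0)\rangle=\sum_{i,i',j\le J}A^{-1}_{ij}A^{-1}_{i'j}\,\nu_{ii'}(t),\qquad\nu_{ii'}(t)=\sum_{k,l}\tilde\psi_{ik}(t)^2w_{k-l}\tilde\psi_{i'l}(0)^2.$$

Each $\nu_{ii'}$ is a probability distribution on $\mathbb Z_T$. By Markov's inequality, its mass on $|t|>nh$ is at most $C(2^i+2^{i'})/n$. The coefficients $A^{-1}_{ij}A^{-1}_{i'j}$ are absolutely summable over all $i,i',j$, and by (2.2) their total is $\sum_j4^{-j}=1/3$.

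For a large fixed $n$ and all large $T$, the inner products with $|t|\le nh$ therefore sum to at least $1/4$. One of them is at least $c/h$. Now take $x=\sqrt{c_1}\,\Sigma_1^{-1/2}e_t$ and $y=\sqrt{c_1}\,\Sigma_2^{-1/2}e_0$ in the definition of $\mu_T$. $\square$

**The effect of selection.** Suppose that $\|U^g\|_2\le C\sqrt T$ for both groups, and let $v=U^1-U^2-u$ be the discarded part. At least $pTJ$ entries are retained, so $\|v\|_\infty\le CJ^{-1/2}$. By (A.4),

$$\lambda(u)=\lambda(U^1-U^2)+o(1),\qquad f\le C\sqrt T,\qquad|t_g|\le CT.\tag{A.9}$$

For $0<\epsilon\le1$, let $\mathcal E_\epsilon=\{\max_g\|U^g-S^g\|_2\le\epsilon\sqrt T\}$. Since $\|S^1-S^2\|_1\le C_1T$, on this event

$$\|v\|_2^2=\langle v,U^1-U^2\rangle\le C_1T\|v\|_\infty+2\epsilon\sqrt T\|v\|_2\le C\epsilon T+o(T).$$

Together with Lemma A.2, this gives

$$|t_g-d_T/2|\le C\epsilon T\quad\text{on }\mathcal E_\epsilon.\tag{A.10}$$

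For the trained rule, Lemmas A.2 and A.4(i) show that, once $Nh\ge K_\epsilon$,

$$P(\mathcal E_\epsilon^c)\le2e^{-c_\epsilon N\sqrt{hT}}\le2e^{-c_\epsilon\sqrt N\,r}.\tag{A.11}$$

Put $\Lambda=T/r\ge1$. Then $r/(Nh)\le\Lambda$, with equality if $\Lambda>1$, and $J/(Nh)=o(\Lambda)$. We apply Lemma A.3 conditionally on the training data.

**Proof of (a).** Fix $\epsilon$ so small that (A.10) gives $t_g\ge d_T/4$. Lemma A.4(ii) with $s^2=r$ shows that $\lambda(\hat\Delta)\le C\Lambda$ outside an event of probability $e^{-r/2}$. When this bound and $\mathcal E_\epsilon$ both hold, (A.9) and Lemma A.3(i) bound the conditional risk by $e^{-cr}$. Adding (A.11) proves the upper bound.

For the lower bound, let $\Lambda_0$ be a large constant. If $\Lambda\le\Lambda_0$, use (3.1). Otherwise, Lemma A.4(ii) and (iii), with $s^2=r$, give $\lambda(\hat\Delta)\ge c\Lambda$ with probability at least $\frac12e^{-r/2}$. Lemma A.4(i), with $\eta$ a large constant, gives $\max_g\|\hat S^g\|_2\le C\sqrt T$ outside an event of probability $2e^{-r}$. Hence, by (A.9) and Lemma A.3(ii),

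$$R_T\ge\big(\tfrac12e^{-r/2}-2e^{-r}\big)\,\tfrac14P(Z^2>Cr)\ge e^{-C'r}.$$

**Proof of (b).** The order of $\mu_T$ is given by Lemma A.4(iii). Put

$$r_*=\sqrt{Nd_T/(2\mu_T)},\qquad\lambda_*=\mu_Tr_*/N=d_T/(2r_*).$$

Then $r_*\asymp r=o(T)$, $\lambda_*\asymp\Lambda\to\infty$ and $\ell=o(\lambda_*)$. For each fixed $a>0$, Lemma A.4(ii) gives

$$P\{\lambda(\hat\Delta)>a\lambda_*\}=\exp[-\{a/2+o(1)\}r_*].$$

On $\mathcal E_\epsilon$, Lemma A.3, (A.9) and (A.10) show that the conditional risk is

- at most $\exp\{-(1-C\epsilon)r_*/(2a)\}$ if $\lambda(\hat\Delta)\le a\lambda_*$;
- at least $\exp\{-(1+C\epsilon)r_*/(2a)\}$ if $\lambda(\hat\Delta)>a\lambda_*$.

Since $N\to\infty$, (A.11) gives $P(\mathcal E_\epsilon^c)\le e^{-2r_*}$. Taking $a=1$ and letting $\epsilon\to0$ yields $R_T\ge e^{-\{1+o(1)\}r_*}$.

For the reverse bound, the event $\lambda(\hat\Delta)>2\lambda_*$ has probability $e^{-\{1+o(1)\}r_*}$. Cover the remaining values of $\lambda(\hat\Delta)/\lambda_*$ by finitely many intervals $[a-\epsilon,a]$, with $a=\epsilon,2\epsilon,\ldots$. On $\mathcal E_\epsilon$, each contributes at most

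$$\exp\Big[-\Big\{\frac{a-\epsilon}2+\frac{1-C\epsilon}{2a}-o(1)\Big\}r_*\Big]\le\exp\big[-\{\sqrt{1-C\epsilon}-\epsilon\}r_*\big].$$

Letting $\epsilon\to0$ proves (b).

**Proof of (c).** The entries of $S^g$ lie in $[0,B]$, so the clipped templates satisfy $\|U^g-S^g\|_2^2\le B\|\hat S^g-S^g\|_1$. Take $\epsilon$ as in (a). Lemma A.2 and the second bound of Lemma A.4(i) give $P(\mathcal E_\epsilon^c)\le2e^{-cNT}$ once $Nh\ge K$. On $\mathcal E_\epsilon$ we have $t_g\ge d_T/4$ and $f\le C\sqrt T$, and (A.4) gives $\lambda(u)\le C_1\kappa B$. Lemma A.3(i) therefore applies with $s=cT$. $\square$
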